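# Functional Bilevel Optimization in Sobolev Spaces: The Condition Number Enters the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional bilevel optimization minimizes the inner objective over a Hilbert space of functions. Its convergence theory was developed in $L_2$, and we ask which other spaces support it. For pointwise losses, we show that hypergradients are uniformly Lipschitz exactly when weighted least-squares solutions in the space have bounded third moments. In the Sobolev space $H^1$ on a planar domain, there are two phase transitions in the condition number $\kappa$ of the inner loss. Above $\kappa=4$, the error floor of functional implicit differentiation has exponent $2/\sqrt\kappa$ in the inner error, instead of $1$. Above $\kappa=9$, the total objective can fail to be smooth, and the randomized complexity of finding an $\epsilon$-stationary point is $\epsilon^{-(\sqrt\kappa+1)/2+o(1)}$, even with exact inner and adjoint solutions. The lower bounds hold in every input dimension at least two.

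## 1 Introduction

In many bilevel problems, the inner variable is a prediction function. Petrulionyte, Mairal and Arbel (2024) observed that the inner objective is then often strongly convex in that function, although it is not convex in the weights of a network representing it. Their method, *FuncID*, differentiates implicitly in function space and then learns the prediction and adjoint functions. In $L_2$, and assuming a smooth total objective, it drives the squared gradient norm to a floor that is linear in the two learning errors. They suggest Sobolev spaces as a further setting.

They also point out an obstacle: the Hessian of an integral functional is generally not Lipschitz in operator norm, however smooth the loss. Their analysis avoids it by estimating the adjoint error in $L_1$. This works because the inverse Hessian in $L_2$ acts separately at each input. We ask whether this step is a convenience or the reason the guarantee is true.

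Let $(\mathcal X,\mathbb P)$ be a probability space, and let $D:\mathcal H\to L_2(\mathbb P;\mathbb R^m)$ be a linear isometry on a Hilbert space $\mathcal H$. We consider

$$
\min_{\omega\in\mathbb R^d}\ \mathcal F(\omega):=\mathbb E\,\ell_{out}(\omega,Dh^\star_\omega(x),x)
\quad\text{s.t.}\quad
h^\star_\omega=\arg\min_{h\in\mathcal H}\mathbb E\,\ell_{in}(\omega,Dh(x),x),
\tag{FBO}
$$

with any labels integrated out. Taking $Dh=h$ gives $L_2$. Taking $Dh=(h,\nabla h)$ gives $H^1$, the natural space for gradient penalties and variational denoising.

Section 2 characterizes the regularity of $\nabla\mathcal F$ for every such space. Section 3 derives convergence guarantees for FuncID and shows that the exponent of the floor is sharp. Section 4 determines the complexity. The resulting critical exponents are as follows.

| | $L_2$ | $H^1$ in the plane |
|---|---|---|
| Hölder exponent of $\nabla\mathcal F$ | $1$ | $\min\{1,\,2/(\sqrt\kappa-1)\}$ |
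| Exponent of the inner error in the floor | $1$ | $\min\{1,\,2/\sqrt\kappa\}$ |
| Exponent of $1/\epsilon$ in the number of outer iterations | $2$ | $\max\{2,\,(\sqrt\kappa+1)/2\}$ |

Both columns use the same assumptions on the losses. Only the space changes.

**Related work on bilevel optimization.** Strongly convex bilevel theory usually assumes an inner Hessian that is Lipschitz in operator norm, and obtains bounds polynomial in $\kappa$ (Ghadimi and Wang, 2018; Zhang et al., 2026). Later functional work treats kernel spaces and debiasing in $L_2$ (El Khoury et al., 2025, 2026). Wu et al. (2026) obtain Hölder behavior by weakening strong convexity, which we retain. In Sobolev spaces, differentiability of solution maps has been studied in imaging and optimal control (De los Reyes and Schönlieb, 2013; Wachsmuth, 2014). Our complexity bound uses the zero-chain, random rotation and soft projection techniques of Carmon et al. (2020). It needs a chain whose gradient norms vary by only a polylogarithmic factor. Kornowski (2026) constructs a different chain for Lipschitz objectives, also using norms of positive parts.

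**Related work on elliptic regularity.** The linear estimates we use are due to others. Meyers (1963) proved higher integrability of gradients and gave the singular solution underlying our examples. The sharp planar exponent comes from Astala (1994) and Astala, Iwaniec and Saksman (2001). For vector outputs we use the recent preprint of Agazzi et al. (2026). Armstrong, Ferguson and Kuusi (2021) use Meyers' estimate to obtain some Hölder regularity for the Hessian of a homogenized Lagrangian, and our upper bounds use the same mechanism. That concentrated fields make nonlinear responses singular is also a familiar idea in the physics of composites. To our knowledge, the converse for arbitrary spaces, the sharp floor and the complexity theorem are new.

## 2 A Regularity Theory for Functional Hypergradients

Fix $\kappa>1$ and put $K=\sqrt\kappa$. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_q$ for $L_q$ norms, and $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product.

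The losses are measurable in $x$, and $\ell_{out},\ell_{in},\partial_v\ell_{in}$ are $C^1$ in their first two arguments $(\omega,v)$. For each $\omega$, the functions $\ell_{in},|\partial_v\ell_{in}|^2,\ell_{out},\partial_\omega\ell_{out}$ are integrable at $v=0$. A problem is *admissible* if, in addition:

- **(A)** $I\preceq\partial_v^2\ell_{in}\preceq\kappa I$.
- **(B)** $|\partial_{\omega,v}\ell_{in}|\le1$ and $|\partial_v\ell_{out}|\le1$.
- **(C)** The maps $\partial_v^2\ell_{in}$, $\partial_{\omega,v}\ell_{in}$, $\partial_v\ell_{out}$ and $\partial_\omega\ell_{out}$ are $1$-Lipschitz for the distance $|\omega-\omega'|+|v-v'|$.

These are pointwise versions of the usual bilevel assumptions, with normalized constants.

### 2.1 Regularity in an arbitrary space

Let $S=D\mathcal H$. For a symmetric matrix field $I\preceq A(x)\preceq\kappa I$, define $T_Af$ as the unique $u\in S$ with $Au-f\perp S$. This is a weighted least-squares solution. Set

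$$
\mathcal U_\kappa=\{T_Af:\ I\preceq A\preceq\kappa I,\ \|f\|_\infty\le1\},
\qquad
\Gamma_\kappa(t)=\sup_{u\in\mathcal U_\kappa}\mathbb E\big[|u|^2\min(1,t|u|)\big].
$$

Let $\Lambda_\kappa(t)$ be the supremum of $|\nabla\mathcal F(\omega)-\nabla\mathcal F(\omega')|$ over admissible problems and $|\omega-\omega'|\le t$. The following theorem, proved in Appendix A, reduces this nonlinear quantity to the linear one.

**Theorem 2.1 (Modulus of the hypergradient).** *Every admissible problem has $\mathcal F\in C^1$. With $\nu=\min\{1/4,(\kappa-1)/2\}$, for all $t>0$,*

$$
\frac{\nu}{140}\,\Gamma_\kappa(t)\ \le\ \Lambda_\kappa(t)\ \le\ 7t+2\kappa\,\Gamma_\kappa(t).
$$

*In particular, hypergradients are uniformly Lipschitz if and only if $\mathcal U_\kappa$ is bounded in $L_3$.*

In $L_2$ we have $T_Af=A^{-1}f$, so $|u|\le1$ and smoothness is automatic. In other spaces, a bounded right-hand side can produce a concentrated solution.

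### 2.2 Regularity in Sobolev spaces

From now on, $H^1$ means $H^1((-1,1)^{d_x};\mathbb R^{d_v})$ with $d_x\ge2$, the uniform distribution, and $Dh=(h,\nabla h)$. Appendix B adapts known elliptic estimates to this setting.

**Proposition 2.2 (Integrability in $H^1$).** *Let $q^\star=2K/(K-1)$.*

1. *Some $u\in\mathcal U_\kappa$ is not in $L_{q^\star}$.*
2. *If $d_x=2$, then $\mathcal U_\kappa$ is bounded in $L_q$ for every $q<q^\star$.*
3. *For every $d_x$, it is bounded in $L_{2+c/K}$, where $c>0$ is an absolute constant.*

*The bounds do not depend on $d_v$.*

For $0<\alpha\le1$, an $L_{2+\alpha}$ bound gives $\Gamma_\kappa(t)=O(t^\alpha)$. Conversely, $\Gamma_\kappa(t)\ge t^{-2}\mathbb P(|u|>1/t)$. The critical Hölder exponent in the plane is therefore $\min\{1,q^\star-2\}$, and hypergradients are uniformly Lipschitz **if and only if $\kappa<9$**.

## 3 Functional Implicit Differentiation beyond $L_2$

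At iteration $n$, FuncID computes an approximate inner solution $\hat h$. It evaluates

$$
A=\partial_v^2\ell_{in},\qquad B=\partial_{\omega,v}\ell_{in}\in\mathbb R^{d\times m},\qquad b=\partial_v\ell_{out}
$$

and $\partial_\omega\ell_{out}$ at $(\omega_n,D\hat h(x),x)$. It then computes an approximate minimizer $\hat a$ of the adjoint objective $\frac12\langle Da,A\,Da\rangle+\langle Da,b\rangle$. Finally it sets $\omega_{n+1}=\omega_n-\eta g_n$, where $g_n$ estimates

$$
\bar g_n=\mathbb E_x[\partial_\omega\ell_{out}+B\,D\hat a].
$$

- **(D)** The expected excess objectives of $\hat h$ and $\hat a$ are at most $\epsilon_{in}\le1$ and $\epsilon_{adj}$. Given the past and $(\hat h,\hat a)$, the estimate $g_n$ has mean $\bar g_n$ and variance at most $\sigma^2$.

### 3.1 Convergence guarantees

**Theorem 3.1 (Convergence).** *Suppose $\mathcal U_\kappa$ is bounded in $L_q$ for some $q>2$. Put $\alpha=\min\{1,q-2\}$ and $\beta=\min\{1,2-4/q\}$. Under (A)–(D), for $0<\eta\le\eta_0$,*

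$$
\min_{n<N}\mathbb E|\nabla\mathcal F(\omega_n)|^2
\le\frac{2(\mathcal F(\omega_0)-\inf\mathcal F)}{\eta N}
+C\Big(\eta^{\frac{2\alpha}{1-\alpha}}+\eta^\alpha\sigma^{1+\alpha}+\eta\sigma^2+\epsilon_{in}^\beta+\epsilon_{adj}\Big).
$$

*The first term in parentheses is omitted if $\alpha=1$. The constants $C,\eta_0$ depend only on $\kappa$, $q$ and the $L_q$ bound.*

Smoothness of $\mathcal F$ is not assumed. In $L_2$ we recover the linear floor of Petrulionyte et al. (2024, Theorem 3.1). In planar $H^1$, we obtain $\beta=1$ for $\kappa<4$, and every $\beta<2/K$ otherwise.

### 3.2 Sharpness of the error floor

The floor deteriorates even when the total objective is quadratic.

**Theorem 3.2 (Error floor).** *Work in $H^1$ with $d=d_v=1$. For every sufficiently small $\epsilon_{in}$, there are an admissible problem and approximations $\hat h_\omega$ such that:*

- *the losses are analytic in $(\omega,v)$, and $\mathcal F''=1$;*
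- *every $\hat h_\omega$ has excess inner objective at most $\epsilon_{in}$;*
- *with exact adjoint minimization and no noise, the FuncID direction is $\mathcal F'(\omega)-\delta$, for a constant $\delta$ with $\delta^2\ge c_\kappa\epsilon_{in}^{2/K}$.*

For $0<\eta<2$, the iterates thus converge to a point where $|\mathcal F'|^2=\delta^2$. No floor linear in $\epsilon_{in}$ is possible when $\kappa>4$. Both theorems are proved in Appendix C.

## 4 Application to Oracle Complexity

We now ask whether another outer method can restore the rate $\epsilon^{-2}$. An *exact query* at $\omega$ returns $\mathcal F(\omega)$, $\nabla\mathcal F(\omega)$, the inner solution $h_\omega^\star$ and the exact adjoint $a_\omega^\star$.

Fix $d_x$. Let $\mathsf N_\kappa(\epsilon)$ be the least number of exact queries with which a randomized algorithm finds a point with $|\nabla\mathcal F|\le\epsilon$, with probability at least $2/3$. The guarantee must hold for all $d,d_v$ and all admissible problems in $H^1$ with $\mathcal F(0)-\inf\mathcal F\le1$.

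**Theorem 4.1 (Complexity in $H^1$).** *If $d_x=2$, then*

$$
\lim_{\epsilon\to0}\frac{\log\mathsf N_\kappa(\epsilon)}{\log(1/\epsilon)}=\max\Big\{2,\frac{\sqrt\kappa+1}{2}\Big\}.
$$

*If $d_x\ge3$, the lower limit is at least this value, and the upper limit is at most $C\sqrt\kappa$ for an absolute constant $C$.*

The upper bounds are attained by FuncID with exact solves. The lower bound uses large $d$ and $d_v$. For deterministic gradient methods, scalar problems suffice.

**Proposition 4.2 (Scalar problems).** *For $d=d_v=1$ and small $\epsilon$, every deterministic algorithm that observes only $\mathcal F'$ needs at least $c_\kappa\epsilon^{-(K+1)/2}$ queries in the worst case.*

Both results are proved in Appendix D. The inner problem amplifies $\omega$ on a small disk, where a mild nonlinearity acts on it. The adjoint amplifies the result again. This lets losses with bounded derivatives produce a prescribed hard function at a very fine scale.

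## 5 Discussion and concluding remarks

Strong convexity and smooth pointwise losses do not determine the difficulty of a functional bilevel problem. The integrability of weighted least-squares solutions also matters. Third moments are equivalent to uniform smoothness, and fourth moments suffice for a linear floor.

The results have limits. Our examples are discontinuous in $x$, as the $L_2$ theory allows, and uniform regularity in $x$ may give better rates. We determine critical exponents, but do not prove the upper bounds at those exponents. For $d_x\ge3$, the complexity exponent is determined only up to an absolute factor. The bound $\|\mathcal R\|_q\le q-1$ for the operator in Appendix B would close this gap. Agazzi et al. indicate that their method extends to higher dimensions, but we do not use that extension.

## Appendix A. Theory in an Arbitrary Space

### A.1 Preliminary results

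The definition of $T_A$ shows that it is self-adjoint on $L_2$, that $0\preceq T_A\preceq I$, and that

$$
T_A-T_{A'}=T_A(A'-A)T_{A'}.\tag{1}
$$

For $v\in S$, define $G(\omega,v)=\mathbb E[\partial_\omega\ell_{out}-B\,T_Ab]$, with coefficients evaluated at $(\omega,v(x),x)$. This is the FuncID direction with exact adjoint minimization.

**Lemma A.1.** *With $t=|\omega-\omega'|$ and $e=v'-v$,*

$$
|G(\omega,v)-G(\omega',v')|\le4t+3\|e\|_2+\kappa\sup_{u\in\mathcal U_\kappa}\mathbb E\big[|u|^2\min(1,|e|)\big].
$$

*Proof.* Test against a unit vector $\xi$ and put $f=B^\top\xi$. By (B) and (C), changing $\partial_\omega\ell_{out}$, $f$ or $b$ costs at most $t+\|e\|_2$ each. By (1), changing $A$ costs $|\langle u,(A'-A)u'\rangle|$, where $u=T_Af$ and $u'=T_{A'}b$ lie in $\mathcal U_\kappa$. Conclude using $|A'-A|\le t+\kappa\min(1,|e|)$ and $2|u||u'|\le|u|^2+|u'|^2$. ∎

### A.2 Proof of Theorem 2.1

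Write $v_\omega=Dh_\omega^\star$ and $\psi_t(u)=|u|^2\min(1,t|u|)$.

**Differentiability.** Optimality means $\partial_v\ell_{in}(\omega,v_\omega,\cdot)\perp S$. Subtracting these conditions at $\omega$ and $\omega'$ gives

$$
v_{\omega'}-v_\omega=-T_{\bar A}\bar B^\top(\omega'-\omega)\in|\omega'-\omega|\,\mathcal U_\kappa.\tag{2}
$$

Bars denote averages along the segment from $(\omega,v_\omega(x))$ to $(\omega',v_{\omega'}(x))$. Hence

$$
\mathcal F(\omega')-\mathcal F(\omega)=(\omega'-\omega)^\top\mathbb E\big[\overline{\partial_\omega\ell_{out}}-\bar B\,T_{\bar A}\bar b\big].
$$

As $\omega'\to\omega$, each averaged coefficient differs from its value at $\omega$ by a term tending to zero in $L_2$, by (2) and (C). Also $\|(T_{\bar A}-T_A)b\|_2\le\|(A-\bar A)T_Ab\|_2\to0$ by dominated convergence. Thus $\nabla\mathcal F(\omega)=G(\omega,v_\omega)$. The same argument gives continuity.

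**Upper bound.** By (2), Lemma A.1 applies with $e=tu'$ for some $u'\in\mathcal U_\kappa$. Use $\|e\|_2\le t$ and $|u|^2\min(1,t|u'|)\le\psi_t(u)+\psi_t(u')$.

**Two test problems.** Fix $u=T_Af\in\mathcal U_\kappa$. Let $\phi(v)=\int_0^{|v|}s^2/(1+s)\,ds$. With $r=|v|$,

$$
\phi(v)\ge\tfrac16\min(r^2,r^3),\qquad
\nabla^2\phi(v)=\frac r{1+r}I+\frac{vv^\top}{r(1+r)^2}.
$$

This Hessian lies between $0$ and $I$, vanishes at $0$, and is $4$-Lipschitz.

Let $P_-(x)$ be the spectral projector of $A(x)$ for eigenvalues at most $(\kappa+1)/2$, and let $P_+=I-P_-$. For $\omega\in\mathbb R$, define

$$
\ell_{in}^\pm=\tfrac12v^\top Av\mp\nu\phi(P_\pm v)-\omega f^\top v,\qquad\ell_{out}=f^\top v.
$$

The inner Hessians lie between $A-\nu P_+\succeq I$ and $A+\nu P_-\preceq\kappa I$, so both problems are admissible. They satisfy $\mathcal F_\pm(0)=0$ and $\mathcal F_\pm'(0)=\langle f,u\rangle$.

**Energy comparison.** The optimal inner value $V_\pm$ is concave in $\omega$, with continuous supergradient $-\mathcal F_\pm$. Thus $V_\pm'=-\mathcal F_\pm$. Completing the square gives

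$$
Z_\pm(t):=V_\pm(t)+\tfrac{t^2}2\langle f,u\rangle
=\min_{v\in S}\mathbb E\big[\tfrac12(v-tu)^\top A(v-tu)\mp\nu\phi(P_\pm v)\big].
$$

Since $Z_\pm(0)=Z_\pm'(0)=0$ and $Z_\pm''=\mathcal F_\pm'(0)-\mathcal F_\pm'$, we have $|Z_\pm(t)|\le t^2\Lambda_\kappa(t)/2$.

For the sign $+$, choosing $v=tu$ gives $Z_+(t)\le-\nu\,\mathbb E\phi(tP_+u)$. For the sign $-$, put $s=t|P_-u|$. At each $x$, either $|v-tu|\ge s/2$ or $|P_-v|\ge s/2$, so the integrand is at least $\nu\min(s^2,s^3)/48$. In both cases,

$$
|Z_\pm(t)|\ge\tfrac{\nu}{48}\,t^2\,\mathbb E\psi_t(P_\pm u).
$$

Add the two inequalities and use $\psi_t(u)\le2^{3/2}(\psi_t(P_-u)+\psi_t(P_+u))$. This gives the lower bound, since $48\cdot2^{3/2}<140$. Finally, $\Gamma_\kappa(t)/t$ increases to $\sup_u\mathbb E|u|^3$ as $t\downarrow0$, which proves the last assertion. ∎

## Appendix B. Integrability Results in Sobolev Spaces

### B.1 A concentrating solution

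We use Meyers' example and its truncations. Take $d_v=1$ and write $v=(v_0,v_1,\dots,v_{d_x})$, where $v_0$ is the function value. Let $\gamma=1/K$, $r=(x_1^2+x_2^2)^{1/2}$ and $0\le\rho\le1/4$.

Let $A$ be the identity except for its $(v_1,v_2)$ block $A_2$. For $r>\rho$, this block has radial eigenvalue $K^2$ and tangential eigenvalue $1$. On the *core* $\{r<\rho\}$, it equals $KI$. Define

$$
U=x_1\max(r,\rho)^{\gamma-1},\qquad V=Kx_2\max(r,\rho)^{\gamma-1}.
$$

Both belong to $H^1$. In polar coordinates one checks that $A_2\nabla U=\nabla^\perp V:=(\partial_2V,-\partial_1V)$.

Fix a smooth radial cutoff $\chi$, equal to $1$ for $r\le1/2$ and supported in $r<1$. Put

$$
f=c_0\big(U,\ \nabla^\perp((1-\chi)V),\ 0,\dots,0\big),\qquad u=c_0DU,
$$

where $c_0=c_0(\kappa)>0$ ensures $|f|\le1$ for all $\rho$. Then $Au-f=c_0(0,\nabla^\perp(\chi V),0,\dots,0)\perp S$. Therefore

$$
u=T_Af,\qquad (u_1,u_2)=(M,0)\ \text{on the core},\qquad M:=c_0\rho^{\gamma-1}.\tag{3}
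$$

For $\rho=0$, we have $|u|\ge c_0\gamma r^{\gamma-1}$, which is not in $L_{2/(1-\gamma)}=L_{q^\star}$. Placing this example in one output coordinate proves part 1 of Proposition 2.2.

### B.2 Proof of parts 2 and 3

Let $\mathcal B$ be the Beurling–Ahlfors transform, defined by $\mathcal B\bar\partial=\partial$. We use three results.

- **(R1)** $\mathcal B$ has norm $q-1$ on $L_q(\mathbb C;\mathbb C)$ for $2\le q<\infty$ (Agazzi et al., 2026).
- **(R2)** If $\|\mu\|_\infty\le k<1$ and $2\le q<1+1/k$, then $\|\zeta\|_q\le C(k,q)\|\zeta-\mu\mathcal B\zeta\|_q$ for $\zeta\in L_q$ (Astala et al., 2001).
- **(R3)** For $1<p<\infty$, the vector Riesz transform is bounded on $L_p(\mathbb R^{d_x})$ uniformly in $d_x$ (Stein, 1983).

**Whole-space estimate.** We follow Iwaniec and Sbordone (2001). Let $\Pi$ be the orthogonal projection onto gradient fields on $\mathbb R^{d_x}$, acting row by row, and put $\mathcal R=2\Pi-I$. Suppose that $W\in C_c^\infty$, $Y\in L_2\cap L_q$, $I\preceq A'\preceq K^2I$, and that $J=(A'\nabla W-Y)/K$ is divergence-free.

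Set $\zeta=\nabla W-J$, so that $\mathcal R\zeta=\nabla W+J$. With $k=(K-1)/(K+1)$, the spectral bounds give $|(I-A'/K)\xi|\le k|(I+A'/K)\xi|$ for every $\xi$. Hence

$$
|\zeta|\le k|\mathcal R\zeta|+2|Y|.\tag{4}
$$

If $k\|\mathcal R\|_q<1$, it follows that

$$
\|\nabla W\|_q\le C\|Y\|_q.\tag{5}
$$

In the plane, $\mathcal R\zeta=\overline{\mathcal B\zeta}$, as one checks on gradients and rotated gradients. The Marcinkiewicz–Zygmund theorem extends (R1) to $\mathbb C^{d_v}$-valued functions with the same norm. Thus (5) holds for $2\le q<1+1/k=q^\star$. For scalar outputs, (R1) is unnecessary: (4) gives a coefficient $|\mu|\le k$ with $|\zeta-\mu\mathcal B\zeta|\le2|Y|$, and (R2) applies.

In any dimension, $\Pi$ is the vector Riesz transform composed with its adjoint. By (R3), $\|\mathcal R\|_4\le C_1$ for an absolute constant $C_1\ge3$. Gaussian averaging over rows shows that vector outputs cost at most a factor $3^{1/4}$, which we include in $C_1$. Since $\|\mathcal R\|_2=1$, interpolation gives $\|\mathcal R\|_q\le C_1^{q-2}$ for $2\le q\le4$. As $k<e^{-2/K}$, estimate (5) holds for $q=2+2/(K\log C_1)$.

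**Localization.** Let $u=Dw=T_Af\in\mathcal U_\kappa$, and fix $q>2$ for which (5) holds. Reflection across the faces of the cube gives a periodic solution with the same bounds on $A$ and $f$. By mollifying $A$ and $f$, and then using (1) and Fatou's lemma, it suffices to prove a uniform estimate for smooth coefficients. Then $w$ is smooth.

Write $Au-f=(\sigma_0,\sigma')$. We have $\operatorname{div}\sigma'=\sigma_0$ and $|\sigma'-A'\nabla w|\le C(1+|w|)$, where $A'$ is the gradient block of $A$. Take $\chi\in C_c^\infty$ equal to $1$ on a period cell, and set

$$
W=\chi w,\qquad Y=(A'\nabla W-\chi\sigma')+\Pi(\chi\sigma').
$$

Then $A'\nabla W-Y$ is divergence-free. The first term of $Y$ is compactly supported and bounded by $C(1+|w|)$. The second equals $\nabla\Delta^{-1}(\chi\sigma_0+\sigma'\nabla\chi)$.

Let $1/s=1/q+1/d_x$, so that $1<s<\min(q,d_x)$. The Sobolev and Hardy–Littlewood–Sobolev inequalities, together with (5), give

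$$
\|u\|_q\le C(1+\|u\|_s).
$$

Interpolate $L_s$ between $L_1$ and $L_q$, absorb the $L_q$ term, and use $\|u\|_1\le\|u\|_2\le1$. No constant depends on $d_v$. ∎

## Appendix C. Convergence Analysis

### C.1 Proof of Theorem 3.1

**Bias.** Put $e=D\hat h-v_{\omega_n}$. Strong convexity and (D) give $\mathbb E\|e\|_2^2\le2\epsilon_{in}$ and $\mathbb E\|D\hat a+T_Ab\|_2^2\le2\epsilon_{adj}$. For $u\in\mathcal U_\kappa$, Hölder's inequality gives

$$
\mathbb E_x[|u|^2\min(1,|e|)]\le\|u\|_q^2\,\|\min(1,|e|)\|_{q/(q-2)}\le C\|e\|_2^\beta.
$$

Lemma A.1 and Jensen's inequality yield $\mathbb E|\bar g_n-\nabla\mathcal F(\omega_n)|^2\le C(\epsilon_{in}^\beta+\epsilon_{adj})$.

**Descent.** Theorem 2.1 gives $\Lambda_\kappa(t)\le C(t+t^\alpha)$. Taking expectation over the noise in $g_n$,

$$
\begin{aligned}
\mathbb E\mathcal F(\omega_{n+1})\le{}&\mathcal F(\omega_n)-\tfrac\eta2\big(|\nabla\mathcal F(\omega_n)|^2+|\bar g_n|^2-|\bar g_n-\nabla\mathcal F(\omega_n)|^2\big)\\
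&+C\eta^2(|\bar g_n|^2+\sigma^2)+C\eta^{1+\alpha}(|\bar g_n|^{1+\alpha}+\sigma^{1+\alpha}).
\end{aligned}
$$

For $\alpha<1$, Young's inequality gives $C\eta^\alpha|\bar g_n|^{1+\alpha}\le\frac14|\bar g_n|^2+C'\eta^{2\alpha/(1-\alpha)}$. For small $\eta$, the remaining positive multiples of $|\bar g_n|^2$ are absorbed, also when $\alpha=1$. Take full expectations and sum over $n$. ∎

### C.2 Proof of Theorem 3.2

Take $A,f,u$ from (3), with $\rho>0$, and define

$$
\ell_{in}=\tfrac12v^\top Av-\omega f^\top v+\nu_0\mathbf 1_{r<\rho}\cos v_1\,(1-\cos v_2),\qquad
\ell_{out}=\tfrac12\omega^2+f^\top v.
$$

On the core, $A_2=KI$ and $1<K<\kappa$. The problem is therefore admissible for a small $\nu_0=\nu_0(\kappa)\le1/4$. The gradient of the trigonometric term vanishes when $v_2=0$. Hence $v_\omega=\omega u$ and $\mathcal F(\omega)=\omega^2/2+\omega\langle f,u\rangle$.

Choose $s\in[0,2\pi)$ with $M\omega+s\in\pi+2\pi\mathbb Z$. Let $\chi_\rho$ equal $1$ on the core, vanish for $r\ge2\rho$, and satisfy $|\nabla\chi_\rho|\le2/\rho$. Set

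$$
\hat h_\omega=h^\star_\omega+\chi_\rho\,(sx_1+\pi x_2).
$$

Its excess objective is at most $\frac\kappa2\|D(\hat h_\omega-h_\omega^\star)\|_2^2\le C\rho^2$. Choose $\rho$ so that $C\rho^2=\epsilon_{in}$.

On the core, $\partial_1\hat h_\omega$ and $\partial_2\hat h_\omega$ both equal $\pi$ modulo $2\pi$. The Hessian at $\hat h_\omega$ is thus $A+P$, where $P=\nu_0\mathbf 1_{r<\rho}\operatorname{diag}(2,1)$ on the $(v_1,v_2)$ block. It does not depend on $\omega$. Applying (1) twice,

$$
\begin{aligned}
\delta&=\langle f,(T_A-T_{A+P})f\rangle
=\langle u,Pu\rangle-\langle Pu,T_{A+P}Pu\rangle\\
&\ge\tfrac12\langle u,Pu\rangle=\nu_0M^2\pi\rho^2/4.
\end{aligned}
$$

The right side is a constant multiple of $\rho^{2\gamma}$, hence of $\epsilon_{in}^{1/K}$. ∎

For completeness, the floor exponent never exceeds $1$. Take $\ell_{in}=|v|^2/2$, $\ell_{out}=(\omega^2+\sin\omega\sin v_0)/4$ and $\hat h\equiv\sqrt{\epsilon_{in}}$. The FuncID direction vanishes at a point where $|\mathcal F'|^2\asymp\epsilon_{in}$.

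## Appendix D. Complexity Results

### D.1 Prescribing the total objective

**Lemma D.1 (Embedding).** *There are $\nu_1,c_1>0$, depending only on $\kappa$, with the following property. Let $\Psi\in C^2(\mathbb R^{d_v})$ have a Hessian that is bounded by $\nu_1$ and $\nu_1$-Lipschitz. Let $\iota:\mathbb R^d\to\mathbb R^{d_v}$ be a linear isometry, and let $0<\rho\le1/4$. Then some admissible problem in $H^1$ has*

$$
\mathcal F(\omega)=c_1\rho^{1+\gamma}\,\partial_1\Psi(M\iota\omega).
$$

*An exact query at $\omega$ depends on $\Psi$ only through $\nabla\Psi$ and $\nabla^2\Psi$ at $M\iota\omega$.*

*Proof.* **A bounded response.** Take the scalar objects $A,f,u$ from (3). Let $g(x)=g_0(x_1/\rho,x_2/\rho)$, where $0\le g_0\le1$ is a fixed nonzero smooth bump supported in the disk of radius $1/2$. Set $z=T_A(ge_1)$, where $e_1$ is the direction of $v_1$. Then $\|z\|_2\le\rho$, and $z$ depends only on $(x_1,x_2)$.

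On the core, $z_1-K\Delta z_1=-\partial_1^2g$. The rescaled function $\zeta=z_1(\rho\,\cdot)$ therefore solves $\rho^2\zeta-K\Delta\zeta=-\partial_1^2g_0$ on the unit disk, with $L_2$ norm bounded independently of $\rho$. Interior regularity gives $|z_1|\le C_0(\kappa)$ on the support of $g$. Choose

$$
\nu_1=\min\{1/(2C_0),\ (K-1)/2,\ 1/8\}.
$$

**The losses.** For $x$ in the support of $g$, the map $p\mapsto p-z_1(x)\nabla\Psi(p)$ is a diffeomorphism with $2$-Lipschitz inverse. Define $\phi_x$ by

$$
\phi_x\big(p-z_1\nabla\Psi(p)\big)=\Psi(p)-\tfrac{z_1}2|\nabla\Psi(p)|^2.
$$

At this point, $\nabla\phi_x=\nabla\Psi(p)$ and $\nabla^2\phi_x=H(I-z_1H)^{-1}$, where $H=\nabla^2\Psi(p)$. The latter is bounded by $2\nu_1$ and is $8\nu_1$-Lipschitz.

Write $v=(v^1,\dots,v^{d_v})$, with one block per output, and set

$$
\begin{aligned}
\ell_{in}&=\sum_i\big[\tfrac12(v^i)^\top Av^i-(\iota\omega)_if^\top v^i\big]+g(x)\,\phi_x(v_1^1,\dots,v_1^{d_v}),\\
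\ell_{out}&=(\iota\omega)_1\langle f,u\rangle-f^\top v^1.
\end{aligned}
$$

The perturbed Hessian block has eigenvalues in $[K-2\nu_1,K+2\nu_1]\subset[1,\kappa]$. Together with $|f|\le1$ and $8\nu_1\le1$, this gives (A)–(C).

**The solution.** Put $p=M\iota\omega$ and $v^i=(\iota\omega)_iu-\partial_i\Psi(p)z$. On the support of $g$, the argument of $\phi_x$ is $p-z_1\nabla\Psi(p)$. Therefore

$$
\partial_{v^i}\ell_{in}=(\iota\omega)_i(Au-f)-\partial_i\Psi(p)(Az-ge_1),
$$

which is orthogonal to $Dh$ for every scalar $h\in H^1$. So $v$ is the inner solution, and $\mathcal F(\omega)=\partial_1\Psi(p)\langle f,z\rangle$. By self-adjointness,

$$
\langle f,z\rangle=\langle u,ge_1\rangle=M\,\mathbb Eg=c_1\rho^{1+\gamma}.
$$

The Hessian field at the solution, and hence the adjoint, is determined by $\nabla^2\Psi(p)$. ∎

### D.2 A smooth Lipschitz chain

Let $N$ be large, and set $R=N^2$, $L=\lceil\log_2R\rceil$ and $d=N^7$. We write $\tilde O(1)$ for a bound $CL^C$ with $C$ absolute.

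Fix a smooth convex $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta'=1$ on $[1,\infty)$. Then $(s-1)_+\le\vartheta(s)\le s_+$. The function $\psi(s)=\vartheta(s+L+4)-\vartheta(s-L-3)$ is nondecreasing, takes values in $[0,2L+7]$, and has slope $1$ for $|s|\le L+3$.

For $(t,y)\in\mathbb R\times\mathbb R^N$, put $\tau=\sqrt{1+t^2}$ and $y_0=2$. For $1\le k\le N+1$, define

$$
n_{k,l}(y)=\Big(\sum_{i=k}^N\vartheta(y_i-l)^2\Big)^{1/2},\qquad
H_k(t,y)=\sum_{l=1}^L\sqrt{\tau^2+n_{k,l}^2},
$$

$$
s_k=(L+3)^2k+H_k+\frac{\vartheta'(y_{k-1}-1)\psi(y_k)}\tau,\qquad
\varphi(t,y)=H_1(t,-y)+\tau\log\sum_{k=1}^{N+1}e^{-s_k/\tau}.
$$

The last term of $s_k$ is omitted for $k=N+1$. The soft minimum of the $s_k$ measures progress along the chain. The $L$ thresholds prevent many barely active coordinates from flattening its gradient.

For $Q\in\mathbb R^{d\times N}$ with orthonormal columns and $\xi\in\mathbb R^d$, set

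$$
\varrho=\sqrt{R^2+t^2+|\xi|^2},\qquad y=RQ^\top\xi/\varrho,\qquad
\Phi(t,\xi)=\varphi(t,y)+\varrho,\qquad\Psi=t\,\Phi.
$$

Write $\Phi_0=\Phi(0,\cdot)=\partial_t\Psi(0,\cdot)$.

**Lemma D.2 (Chain).** *For large $N$:*

1. *$|\nabla^2\Psi|$ and $|\nabla^3\Psi|$ are $\tilde O(1)$.*
2. *$\Phi_0(0)-\inf\Phi_0\le CL^2N$.*
3. *Where $|y_i|<1$ for all $i\ge j$, the function $\varphi$ does not depend on $y_{j+1},\dots,y_N$.*
4. *At $t=0$, if $|y_N|<1$, then $|\nabla\Phi_0(\xi)|\ge cL^{-2}$.*

*Proof.* **Derivative bounds.** Call a function $w$ *tame* if $|\nabla w|+\tau|\nabla^2w|+\tau|\nabla^3w|=\tilde O(1)$, with derivatives taken in all variables, including $t$. By the product rule, part 1 follows if $\Phi$ is tame.

For $X=\tau^2+n_{k,l}^2$, we have $|\nabla X|\le2\sqrt X$. The second and third derivatives of $X$ are diagonal with bounded entries. Since $\sqrt X\ge\tau$, the function $\sqrt X$ is tame. So are $\tau$ and the last term of $s_k$, hence all $H_k$ and $s_k$.

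Next consider $(\tau,a)\mapsto\tau\log\sum_ke^{a_k/\tau}$. Its derivative of order $j\le3$, measured in the supremum norm, is $\tilde O(1)\tau^{1-j}$. To check this, use homogeneity and translation to assume $\tau=1$ and $a_k=\log\pi_k$ for a probability vector $\pi$. Along a direction $(b_0,b)$, the function equals

$$
(1+\theta b_0)\log\sum_k\pi_k\exp\Big(\frac{\theta(b_k-b_0\log\pi_k)}{1+\theta b_0}\Big).
$$

Its first three derivatives at $\theta=0$ are controlled by $\sum_k\pi_k|\log\pi_k|^j\le C\log^j(N+1)$. Polarization and the chain rule show that $\varphi$ is tame.

Finally, the $j$th derivative of $y$ in $(t,\xi)$ is $O(R\varrho^{-j})$, and $\varrho\ge\max(R,\tau)$. Substituting $y$ therefore preserves tameness. The function $\varrho$ is tame as well.

**Parts 2 and 3.** We have $\varphi(0,0)\le L+\log(N+1)$ and $\varphi(0,y)\ge-s_{N+1}\ge-CL^2N$, while $\varrho$ is smallest at the origin. This proves part 2. In part 3, all terms $\vartheta(\pm y_i-l)$ with $i\ge j$ vanish, as do the factors $\vartheta'(y_{k-1}-1)$ with $k>j$.

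**Gradient of $\varphi$.** Fix $t=0$ and let $\pi_k\propto e^{-s_k}$. Then

$$
-\nabla_y\varphi=(\nabla H_1)(-y)+\sum_k\pi_k\nabla s_k.
$$

Every vector on the right has nonnegative entries, so there is no cancellation.

Consider an index with $n_{k,L+1}\ge1$. Since $n_{k,1}\le R\le2^L$, there are $1\le l\le L$ and $0\le j\le L$ with

$$
n_{k,l}\le2n_{k,l+1},\qquad 2^j\le n_{k,l+1}<2^{j+1}.
$$

Assign $k$ to one such class $(l,j)$. If $k^\star$ is the largest index in the class, then every member satisfies

$$
\partial_is_k\ge\partial_iH_k\ge\frac{\vartheta(y_i-l-1)}{5\cdot2^j}\qquad(i\ge k^\star).
$$

The vector on the right is common to the class and has norm at least $1/5$. A class of total $\pi$-weight $p$ thus forces $|\nabla_y\varphi|\ge p/5$. The same estimate for $H_1(-y)$ gives $|\nabla_y\varphi|\ge1/5$ if some $y_i<-L-3$. Assume from now on that there is no such coordinate.

The remaining indices form a final segment $\{k_0,\dots,N+1\}$, and $k_0\le N$ because $|y_N|<1$. For $k_0\le k\le N$, we have $y_k<L+3$, so

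$$
s_{k+1}-s_k\ge(L+3)^2-L(L+2)-(2L+7)\ge1.
$$

The segment therefore has weight at most $2\pi_{k_0}$. Minimality of $k_0$ gives $k_0=1$ or $y_{k_0-1}>L+1$. In both cases $\partial_{k_0}s_{k_0}\ge1$, so $|\nabla_y\varphi|\ge\pi_{k_0}$. The classes and this segment form $O(L^2)$ groups of total weight $1$. Hence $|\nabla_y\varphi|\ge cL^{-2}$.

**Gradient of $\Phi_0$.** The vector $\nabla s_k$ is supported on indices $i\ge k$, and on $k-1$ only if $y_{k-1}\le2$. Using $y_i\le\vartheta(y_i-1)+2$, we get

$$
y^\top\nabla s_k\le\tilde O(1)(s_k+2\sqrt N).
$$

Also $\sum_k\pi_ks_k\le s_{N+1}+\log(N+1)$, and $H_1(-y)$ contributes nonnegatively to $y^\top\nabla_y\varphi$. Thus $y^\top\nabla_y\varphi\ge-\tilde O(1)N$.

Now $\nabla\Phi_0=JQ\nabla_y\varphi+\xi/\varrho$, where $J=\frac R\varrho(I-\xi\xi^\top/\varrho^2)$. We have $J\succeq(R/\varrho)^3I$ and $J\xi=(R/\varrho)^3\xi$. Expanding the square,

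$$
|\nabla\Phi_0|^2\ge(R/\varrho)^6|\nabla_y\varphi|^2+|\xi|^2/\varrho^2-\tilde O(1)N/R.
$$

If $|\xi|\le R$, the first term is at least $cL^{-4}$. Otherwise the second is at least $1/2$. Since $R=N^2$, part 4 follows. ∎

### D.3 Proof of Theorem 4.1

**Upper bounds.** Apply Theorem 3.1 with no errors or noise and $\eta=c\epsilon^{(1-\alpha)/\alpha}$. Some iterate is $\epsilon$-stationary after $O(\epsilon^{-1-1/\alpha})$ queries. Proposition 2.2 gives the stated exponents.

**Scaling.** Apply Lemma D.1 to $\Psi/\Theta$, with $\iota\omega=(0,\omega)$ and $\rho^{1+\gamma}=1/N$. By Lemma D.2, a large enough $\Theta=C_\kappa L^C$ makes the problem admissible with initial gap at most $1$. We obtain

$$
\mathcal F(\omega)=\frac{c_1}{N\Theta}\Phi_0(M\omega),\qquad
|\nabla\mathcal F(\omega)|\ge\frac{c_\kappa N^{-2/(K+1)}}{L^{C+2}}\quad\text{when }|y_N|<1.\tag{6}
$$

**Hiding the chain.** Draw $Q$ uniformly. Consider an algorithm making $N-1$ queries, and regard its output as an $N$th point. Write $\xi_j=M\omega_j$.

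First run it with a modified oracle that answers query $j$ after replacing $y_{j+1},\dots,y_N$ by zero in $\Psi$. Then $\xi_j$ depends only on the algorithm's randomness and the first $j-1$ columns of $Q$. Conditionally on these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-N$. For $i\ge j$, Markov's inequality gives

$$
\Pr\big(|y_i(\xi_j)|\ge1\big)\le R^2/(d-N).
$$

The union of these events has probability at most $N^6/(N^7-N)=o(1)$. Outside it, part 3 of Lemma D.2 shows that the modified and true functions agree near each query. By Lemma D.1, the two runs coincide, and the output satisfies (6). Averaging gives a fixed $Q$ on which this happens with probability $1-o(1)$.

Thus $\mathsf N_\kappa(\epsilon)\ge\epsilon^{-(K+1)/2}$ up to a power of $\log(1/\epsilon)$.

Finally, losses $\ell_{out}$ independent of $(v,x)$ include every function with $1$-Lipschitz gradient. For such functions with initial gap $1$, in sufficiently large dimension, randomized algorithms need $\Omega(\epsilon^{-2})$ value and gradient queries (Carmon et al., 2020). This supplies the other term in the maximum. ∎

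### D.4 Proof of Proposition 4.2

Choose $\rho$ so that $c_1\nu_1M\rho^{1+\gamma}=2\epsilon$, which means $\rho\asymp\epsilon^{K/2}$. Answer $-2\epsilon$ to every query. Let $\omega_1,\dots,\omega_N$ be the resulting points, including the output. Choose $\Psi$ with

$$
\Psi''(p)=-\nu_1\max_i(1-|p-M\omega_i|)_+.
$$

Lemma D.1 gives an admissible problem with $\mathcal F'(\omega_i)=-2\epsilon$ for all $i$. The answers are therefore correct, and the output is not $\epsilon$-stationary. The total variation of $\mathcal F$ is at most $c_1\nu_1\rho^{1+\gamma}N$. This is at most $1$ whenever $N\le c_\kappa\epsilon^{-(K+1)/2}$. ∎
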